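# LARGE-UPDATE INTERIOR-POINT METHODS WITH EXACT LINE SEARCH CAN STAY SLOW FOREVER ON DEGENERATE CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and Sampaio gave the iteration bound $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$, $q\ge3$, for a large-update method for convex quadratic programming (QP). We ask whether the power of $n$ can be reduced when the problem is fixed and $\varepsilon\to0$. We use exact line search and a proximity threshold of order $\sqrt n$. If the optimal solution is unique and strictly complementary, a barrier update costs $O(1)$ Newton steps on average in the long run. Neither hypothesis can be dropped. We construct a strongly convex QP, with Hessian arbitrarily close to the identity, and a starting point from which *every* update costs $\Theta(n^{\frac{q+1}{2q}})$ steps. We also give a linear program on which every update costs $\Theta(n^{\frac{q-1}{2q}})$ steps for an open set of starting points. Both central paths are straight lines. The starting points lie off the path but within the threshold.

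*AMS Mathematics Subject Classification:* 90C51, 90C20, 90C60

*Key words and phrases:* Convex quadratic programming, interior-point method, large-update, degeneracy, lower bound

## 1. Introduction

We study the convex quadratic program and its dual,

$$\text{(P)}\quad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$

$$\text{(D)}\quad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\}.$$

For linear programming (LP), Peng, Roos and Terlaky [9, 10] introduced large-update methods with iteration bound $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$, where $q$ is a parameter of the search direction. Liu, Sun and Sampaio [3] carried this direction over to QP. The bound is the cost of the worst barrier update times the number of updates. One may hope that, with a good line search, only finitely many updates on a given problem are expensive.

Earlier work supports this hope. Todd and Ye [12] proved a lower bound of order $n^{1/3}$ for long-step methods, and Mut and Terlaky [8] one of order $n^{1/2-\epsilon}$ for a predictor-corrector method. Other lower bounds come from central paths with many turns [1, 2]. Each of these concerns a finite part of a run. For a fixed LP, the curvature integral of the whole central path is finite [6], and the predictor-corrector method converges quadratically even under degeneracy [13]. Without strict complementarity superlinear convergence can fail [7], but that obstruction does not depend on $n$.

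The aim of this paper is to show that the hope is justified for nondegenerate problems and false in general. We fix $q\ge3$ and the update parameter, take a threshold proportional to $\sqrt n$, and use the exact line search of Section 2. We prove the following.

- If the primal-dual optimal solution is unique and strictly complementary, the long-run average cost of an update is $O(1)$ (Theorem 1).
- Without strict complementarity, one problem and one starting point can attain the order of the bound of [3] for all $\varepsilon\le1$ simultaneously (Theorem 2).
- Without uniqueness, even an LP can require $\Theta(n^{\frac{q-1}{2q}})$ steps at every update, from an open set of starting points (Theorem 3).

We know of no earlier example in which a large-update method with exact line search needs polynomially many steps at every update of a fixed problem.

The slowdown is sustained by the method itself. Each line search leaves some products $x_iz_i$ very small. The next direction raises them sharply, and this pushes other products down. The device of prescribing self-similar iterates and then fitting a problem to them is borrowed from counterexamples for quasi-Newton methods [4]. The variables $x\pm z$ used below go back to Minty [5].

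Section 2 describes the method and Section 3 collects technical lemmas. Sections 4 and 5 construct the two examples. The theorems are proved in Section 6, and Section 7 concludes.

Products and powers of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $O$, $\Theta$, $\lesssim$ and $\asymp$ hide positive constants that depend only on the fixed parameters $q,\theta,t$ below. A subscript indicates further dependence. In Sections 4 and 5, $n$ is sufficiently large and $o(\cdot)$ refers to $n\to\infty$.

## 2. The method and the problem

We assume that $Q$ is symmetric positive semidefinite, that $A$ has full row rank or is absent, and that a strictly feasible triple $(x,y,z)$ exists. Arithmetic is exact. Fix $q\ge3$, $\theta\in(0,1)$ and $t>0$, and put

$$r=\frac{q-1}2,\qquad \rho=(1-\theta)^{-1/2},\qquad \tau=t\sqrt n .$$

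We assume $\tau\ge1$. Let $\bar V>1$ be defined by $\bar V-1/\bar V=t$.

For $\mu>0$ let $w=xz/\mu$ and $v=\sqrt w$. The proximity is $\delta=\|v^{-1}-v\|$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=\mu(w^{-r}-w). \tag{1}$$

With $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$, this gives $d_x+d_z=v^{-q}-v$ and $d_x^Td_z\ge0$. Write $\sigma=\|v^{-q}-v\|$. The barrier function belonging to this direction is

$$\Psi=\sum_i\psi(w_i),\qquad \psi(w)=w-1+\frac{w^{-r}-1}{r}.$$

For $q=3$ we have $\Psi=\delta^2$. Since $\psi$ increases with $r$, we always have $\Psi\ge\delta^2$.

Let $f(\alpha)$ be the change of $\Psi$ under a step of size $\alpha$. Then $f'(0)=-\sigma^2$. The paper [3] uses this identity for $\delta^2$, for which it holds in general only when $q=3$. We therefore perform the line search on $\Psi$, and we prove the upper bound that we need.

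The sum $\sum_iw_i(\alpha)$ is a convex quadratic and each $w_i(\alpha)^{-r}$ is log-convex. If $\sigma>0$, then $f$ is strictly convex and tends to infinity at the right end of the feasible interval. Its minimizer is thus the unique zero of $f'$.

**Primal-dual algorithm**

> **Input:** $\varepsilon>0$ and a strictly feasible $(x,y,z)$ with $\delta\le\tau$ for $\mu=1$.
>
> While $n\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\delta\ge\tau$, solve (1) and take the step whose size minimizes $f$.

Let the algorithm run forever, and let $I(l)$ be the number of steps in the first $l$ outer iterations. We study the *asymptotic cost*

$$\mathcal C=\limsup_{l\to\infty}\frac{I(l)}{l}.$$

## 3. Technical results

The first two lemmas follow the standard analysis of [10].

**Lemma 1.** *An update of $\mu$ increases $\Psi$ by at most $(\rho^2-1)(2+t^2)n$.*

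*Proof.* The update multiplies $w$ by $\rho^2$, which decreases $w^{-r}$. Before the update, $\sum_i w_i\le2n+\delta^2\le(2+t^2)n$. □

**Lemma 2.** *Every step decreases $\Psi$ by an amount $\gtrsim n^{\frac{q-1}{2q}}$.*

*Proof.* We have $\sigma\ge\delta\ge\tau\ge1$, $\min_i v_i\ge(1+\sigma)^{-1/q}$ and $\|d_x\|^2+\|d_z\|^2\le\sigma^2$. For $\alpha\le(2\sigma)^{-1-1/q}$, all entries of $v+\alpha d_x$ and $v+\alpha d_z$ are therefore at least $\frac12(2\sigma)^{-1/q}$. Differentiating twice gives $f''(\alpha)\lesssim\sigma^{3+1/q}$ on this interval. A small constant multiple of $\sigma^{-1-1/q}$ is then a step size with $-f(\alpha)\gtrsim\sigma^{1-1/q}$. □

**Lemma 3.** *Suppose that the optimality conditions have a unique solution $(x^*,y^*,z^*)$ and that $x^*+z^*>0$. Then along any run a step yields $\Psi_+\le\frac r{r+1}\Psi+o(1)$ as $\mu\to0$.*

*Proof.* We have $\delta\le\tau$ before each update, and steps decrease $\Psi$. So $w$ stays in a compact subset of the positive orthant. The inequality $(x-x^0)^T(z-z^0)\ge0$, where $(x^0,z^0)$ is the starting pair, bounds the iterates. Hence they converge to the optimal solution.

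The matrix of (1) is nonsingular at that solution. Indeed, a kernel vector has $\Delta x_i=0$ where $x_i^*=0$ and $\Delta z_i=0$ where $z_i^*=0$, so adding a small multiple of it gives another optimal solution.

It follows that $(\Delta x,\Delta z)/\mu$ is bounded and $\Delta x\Delta z/\mu\to0$. The step $\alpha=1/(r+1)$ is eventually feasible and gives

$$w(\alpha)=\frac{rw+w^{-r}}{r+1}+o(1)=e+\frac r{r+1}\psi(w)+o(1).$$

Since $\psi(s)\le s-1$ for $s\ge1$, the claim follows. □

Next we consider problems of the form

$$\min\{\tfrac12x^TQx:\ x\ge0\}, \tag{2}$$

for which dual feasibility means $z=Q x$. Define $P_\lambda(W)=(1-\lambda)W+\lambda W^{-r}$.

**Lemma 4.** *Let $V>1$ and $0<\lambda<1$, and put*

$$V_+=\frac{V}{1+\lambda(V^{q+1}-1)},\qquad \alpha=2\lambda V^qV_+ . \tag{3}$$

*Let $(x,z)=\sqrt\mu\,V(U+S,\,U-S)$ and $(x_+,z_+)=\sqrt\mu\,V_+(U_++S_+,\,U_+-S_+)$ be strictly feasible for (2). Put $W=U^2-S^2$ and $W_+=U_+^2-S_+^2$, and suppose that*

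$$SS_+=0,\qquad UU_+=P_\lambda(W). \tag{4}$$

*Then $(x_+,z_+)$ is reached from $(x,z)$ by the step of size $\alpha$ along (1). Moreover, $f'(\alpha)$ is a positive multiple of $\sum_iT_i$, where*

$$T=\psi'(V_+^2W_+)\Big(W_+-\frac V{V_+}UU_+\Big). \tag{5}$$

*Proof.* We have $w=V^2W$ and $2-\alpha=2(1-\lambda)V_+/V$. Hence

$$\frac{zx_++xz_+}{\mu}=2VV_+P_\lambda(W)=(2-\alpha)w+\alpha w^{-r},$$

which is the last equation of (1). Formula (5) follows from $\alpha w'(\alpha)=2w_+-(zx_++xz_+)/\mu$. □

When $S=0$, equation (4) reads $U_+=F_\lambda(U):=(1-\lambda)U+\lambda U^{-q}$.

**Lemma 5.** *Let $0<\lambda\le1/(q+1)$, $U>0$ and $F=F_\lambda(U)$.*

(a) *$F\ge\min\{U,1\}$ and $F\ge\frac12\max\{U,\lambda^{1/(q+1)}\}$.*

(b) *If $U\le\frac12$, then $F^{q+1}\ge U^{q+1}+\lambda$.*

(c) *If $U^{q+1}\gtrsim\lambda$, then $F^{q+1}\le U^{q+1}+O(\lambda)$, and so $F\asymp U$.*

(d) *$F\le U$ if $U\ge1$, and $F\le(1-\lambda/2)U$ if $U\ge2$.*

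*Proof.* We have $F\ge U$ for $U\le1$, and $F_\lambda$ increases on $[1,\infty)$. This gives the first part of (a). For the second part, use $F\ge\max\{U/2,\lambda U^{-q}\}$. Convexity gives $F^{q+1}\ge U^{q+1}+(q+1)\lambda(1-U^{q+1})$, which proves (b). Part (c) follows from $F\le U(1+\lambda U^{-q-1})$, and (d) is immediate. □

## 4. A periodic run on a strongly convex problem

We construct periodic vectors $U(k),S(k)$, $k\in\mathbb Z$, that satisfy (4). We then arrange that the line searches are exact, and finally we fit the matrix $Q$. A large constant $K$ and then a small constant $\epsilon_0$ are chosen before $n$.

### 4.1. The step sizes

Put

$$\gamma=\frac{2q}{q+1},\qquad M=\frac52,\qquad a=2^{\frac2{q+1}}M^{\frac rq}.$$

Then $2<M<2^\gamma$ and $1<a<2$. Let $D$ be the largest integer with $2^{\gamma D}\le\epsilon_0n$. Define the words

$$\omega_0=(0,0),\qquad \omega_j=(j,\omega_{j-1},\omega_{j-1},j).$$

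The letter $i\le j$ occurs $2^{j-i+1}$ times in $\omega_j$, and $\omega_D$ has length $N=2^{D+2}-2$.

Let $(h_k)_{k\in\mathbb Z}$ be the periodic sequence with $(h_0,\dots,h_{N-1})=\omega_D$. We call $h_k$ the *height* of time $k$. Consecutive heights differ by at most one. Any $2^j$ consecutive times include at most two of height $j$.

The step from time $k$ to time $k+1$ will use $\lambda_k=\beta a^{h_k}$. Over a copy of $\omega_j$ these numbers have sum $\asymp\beta2^j$.

To each $k$ modulo $DN$ we assign a *family* of $6\lceil M^{h_k}\rceil$ coordinates, said to have height $h_k$. These coordinates are *active*, and their number is $O(DM^D)=o(n)$. The other $n_0$ coordinates are *passive*. They have $U=1$ and $S=0$ at all times. Define $V_*>1$ by

$$n_0(V_*-1/V_*)^2=\tau^2-\frac{n(a/2)^D}{D}, \tag{6}$$

so that $V_*\to\bar V$. Let $V_0=\rho V_*$, and generate $V_1,\dots,V_N$ by (3) with $\lambda_0,\dots,\lambda_{N-1}$.

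If $\beta2^D$ is bounded, then $\max_k\lambda_k\to0$, and this recursion is a convergent one-step scheme for $V'=-V(V^{q+1}-1)$. The solution starting at $\rho\bar V$ decreases to $1$ and passes $\bar V$ at some time $t_0>0$. By the intermediate value theorem we can therefore choose $\beta$ so that

$$V_0>V_1>\dots>V_N=V_*,\qquad \frac{t_0}2\le\sum_{k=0}^{N-1}\lambda_k\le2t_0 .$$

In particular, $\beta\asymp2^{-D}$ and $\beta^{-\gamma}\asymp\epsilon_0n$.

Put $u_j=(\beta2^j)^{1/(q+1)}$ and $p_j=(\beta^\gamma M^j)^{1/q}$. For $j=h_k$, substitution gives

$$\lambda_k=(a/2)^ju_j^{q+1}=u_j^2p_j^r,\qquad p_j\le u_j^2\lesssim1,\qquad M^ju_j^2p_j^{-r-1}=\lambda_k\beta^{-\gamma}. \tag{7}$$

Also $u_D\asymp1$, while $p_j\le p_D\asymp(M/2^\gamma)^{D/q}$ is exponentially small in $D$.

### 4.2. The active coordinates

An active coordinate has $S(l)=0$ except at certain nonadjacent times, called its *pulses*. If there is no pulse at $l$, we put $U(l+1)=F_{\lambda_l}(U(l))$ and call the step *free*. At a pulse we choose $W(l)\in(0,U(l)^2]$ and put

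$$S(l)=\pm\sqrt{U(l)^2-W(l)},\qquad U(l+1)=\frac{P_{\lambda_l}(W(l))}{U(l)}.$$

In both cases (4) holds.

Each family is divided equally into *early*, *late* and *braking* coordinates. Coordinates of the same kind in a family have the same $U$ and $W$. Half of them always take the plus sign in $S$, and half take the minus sign.

Fix a constant $c_0\le1$ with $c_0u_D\le\min\{\frac12,(t_0/2)^{1/(q+1)}\}$. Then fix $j_0\ge3$ with $(a/2)^{j_0}<(c_0^2/2)^{r+1}$. For family $k$, write $h=h_k$ and

$$J=\{D\}\cup\{j:\ h+j_0\le j\le D,\ \ D-j\text{ even}\}.$$

For $j\in J$, let $l_j$ be the last time not after $k-3$ that has height $j$.

If $j<D$, all heights in $(l_j,k]$ are below $j$, so $k$ lies in a copy of $\omega_j$ that starts at $l_j$. Also $k-l_D\le N+1$. Thus the times $l_D<l_{D-2}<\cdots$ are nonadjacent, and

$$k-l_j\lesssim2^j,\qquad \sum_{l=l_j}^k\lambda_l\lesssim u_j^{q+1},\qquad h\le\min J\le h+j_0+1. \tag{8}$$

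Every coordinate of the family has a pulse at each $l_j$, called a *descent*, chosen so that $U(l_j+1)=c_0u_j$. It also has one *final pulse*:

- An early coordinate has it at time $k-1$, chosen so that $U(k)=Ku_h$.
- A late coordinate has it at time $k$, chosen so that $U(k+1)=F_{\lambda_k}(Ku_h)$.
- A braking coordinate has it at time $k$, with $W(k)=\xi_kp_h$, where $\xi_k\in[1/D,c_0^2]$ is a parameter.

Everything is repeated with period $DN$. The key property is that the early and late coordinates of family $k$ have the same $U$ at every time of the period except $k$.

Counting letters gives the following. At a time of height $j$, the number of coordinates that have a pulse and belong to families of height $i$ is

$$O(2^{j-i}M^i)\quad\text{if } i\le j+1,\qquad\text{and } 0\text{ otherwise}. \tag{9}$$

Since $M>2$, the total over $i$ is $O(M^j)$.

**Lemma 6.** *For large $K$ the sequences are well defined and continuous in $\xi$. They have the following properties.*

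(i) *At a pulse at a time $l$ of height $j$, we have $U(l)\asymp u_j$ and $u_j\lesssim U(l+1)\lesssim D^ru_j$. Also $W(l)\gtrsim_Kp_j$, except at the final pulse of a braking coordinate.*

(ii) *At all times, $\lambda_l^{1/(q+1)}\lesssim U(l)\lesssim D^r$ and $\sum_{i\text{ active}}U_i(l)^{-2q}\lesssim\beta^{-\gamma}$.*

*Proof.* First we show that a descent at height $j\ge j_0$ is possible whenever $c_0u_j\le U\lesssim u_j$. We must solve $P_\lambda(W)=c_0u_jU$. At $W=U^2$ the left side is $UF_\lambda(U)\ge c_0u_jU$, by Lemma 5(a). At $W=c_0u_jU/2$, the choice of $j_0$ and (7) give $\lambda W^{-r}<W$, so the left side is less than $c_0u_jU$. By convexity there is exactly one root between these two values, and we take it. It is continuous in $U$ and satisfies $W\asymp u_j^2\ge p_j$.

Now follow a coordinate of family $k$ from $U(l_D+1)=c_0u_D$. As we go, the bound $U(l)^{q+1}\gtrsim\lambda_l$ holds after each free step by Lemma 5(a), and after each pulse by the lower bound in (i).

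By (8) and Lemma 5(a),(c), we have $c_0u_j\le U\lesssim u_j$ from the descent at height $j$ until the next pulse. So the remaining descents are possible, and $c_0u_h\le U\lesssim u_h$ at the final pulse.

For large $K$, the target of an early or late coordinate exceeds the result of a free step. It is attained, because $P_\lambda(W)\to\infty$ as $W\to0$. The inequality $\lambda W^{-r}\le P_\lambda(W)\lesssim Ku_h^2$ and (7) give $W\gtrsim_Kp_h$. For a braking coordinate, $\xi_kp_h\le c_0^2u_h^2\le U^2$ and $P_\lambda(W)\asymp\xi_k^{-r}u_h^2$. Since $K\le D^r$ for large $n$, the final pulses satisfy (i).

At least $(D-2)N$ free steps follow, and their $\lambda_l$ have sum $\gtrsim D$. By Lemma 5 they keep $U\lesssim D^r$ and end with $c_0u_D\le U\le2$. So the descent at $l_D+DN$ is possible, and it closes the period.

It remains to bound the sum in (ii). For $l_D<l\le l_D+DN$ we have

$$U(l)^{q+1}\gtrsim\min\{1,\ \beta(2^h+|k-l|)\}.$$

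For $l\le k$ this follows from (8), applied to the latest descent before $l$. For $l>k$ it follows from (i) and Lemma 5(a),(b). The spacing of the times of height $j$, together with $\gamma>1$, now gives

$$\sum_{i\text{ active}}U_i(l)^{-2q}\lesssim DM^D+\beta^{-\gamma}\sum_{j\ge0}M^j2^{-\gamma j}\lesssim\beta^{-\gamma}.\qquad\square$$

### 4.3. The line search, the matrix and the stopping test

For the step from time $l$ to time $l+1$, we use $V=V_s$ and $V_+=V_{s+1}$ in (5), where $s=l\bmod N$.

**Lemma 7.** *If $\epsilon_0$ is small in terms of $K$, then $\xi$ can be chosen so that $\sum_iT_i=0$ at every step.*

*Proof.* Let $\Phi_k(\xi)$ be this sum for the step from $k-1$ to $k$. Write $h=h_k$ and $\lambda=\lambda_{k-1}\asymp\lambda_k$. We have $V/V_+-1\asymp\lambda$ and $|\psi'(V_+^2W_+)|\lesssim1+W_+^{-r-1}$. We estimate the terms by type.

A passive coordinate has $-T\asymp\lambda$.

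An active coordinate with no pulse at either end of the step has $U_+\asymp U$ and $|U_+-U|\le\lambda(U^{-q}+U)$. Hence $|T|\lesssim\lambda(U^{-2q}+U^2)$. By Lemma 6(ii), these terms add up to at most

$$O\big(\lambda\beta^{-\gamma}+\lambda D^{2r+1}M^D\big)=O(\lambda\beta^{-\gamma})$$

in absolute value.

A coordinate with a pulse at $k-1$ has $W_+=U_+^2$ and $U\lesssim U_+$. Therefore

$$|T|\lesssim U_+^2+U_+^{-2r}\lesssim D^{2r}u_h^2+u_h^{-2r}\lesssim u_h^2p_h^{-r-1}.$$

A coordinate with a pulse at $k$ has $|T|\lesssim_Ku_h^2p_h^{-r-1}$, unless it is a braking coordinate of family $k$. By (9) and (7), these two groups contribute $O_K(\lambda\beta^{-\gamma})$.

Consequently,

$$\Phi_k=-\Theta(n\lambda)+O_K(\epsilon_0n\lambda)+B_k,$$

uniformly in $\xi$, where $B_k$ comes from the braking coordinates of family $k$.

If $\xi_k=c_0^2$, then $B_k=O(\epsilon_0n\lambda)$ by the same estimate. So $\Phi_k<0$ for small $\epsilon_0$.

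If $\xi_k=1/D$, both factors in (5) are negative for these coordinates, and their sizes are of order $(D/p_h)^{r+1}$ and $u_h^2$. So $B_k\gtrsim D^{r+1}\epsilon_0n\lambda$, and $\Phi_k>0$.

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if, for each $k$, its $k$-th component has opposite signs on the two $k$-th faces. It applies to $(\Phi_k)$, with $k$ taken modulo $DN$. □

We fix such a $\xi$.

**Lemma 8.** *There is a symmetric matrix $Q$ with $Qe=e$ and $\|Q-I\|\lesssim1/K$ such that $Q(U(l)+S(l))=U(l)-S(l)$ for all $l$.*

*Proof.* Let $\phi_k$ be the unit vector that equals a positive constant on the early coordinates of family $k$, its negative on the late ones, and zero elsewhere. These vectors are orthonormal and orthogonal to $e$. The key property gives $\phi_k^TU(l)=0$ for $l\not\equiv k\pmod{DN}$. For large $K$, Lemma 6(i) gives $\phi_k^TU(k)\gtrsim KM^{h_k/2}u_{h_k}$. Define

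$$E=\sum_{k\bmod DN}\frac{S(k)\,\phi_k^T}{\phi_k^TU(k)} .$$

Then $EU(l)=S(l)$ and $Ee=0$. By the choice of signs, every $S(k)$ is orthogonal to $e$ and to every $U(l)$. Hence the symmetric matrix $H=E+E^T$ also satisfies $HU(l)=S(l)$ and $He=0$.

To bound $\|E\|$, take a vector $\zeta$ and put $\zeta_k=\phi_k^T\zeta$. For a coordinate in a family of height $i$, the corresponding entry of $E\zeta$ has absolute value

$$\lesssim K^{-1}\sum_kM^{-h_k/2}|\zeta_k|,$$

where $k$ runs over its pulses. These have heights at least $i-1$, with at most two of each height. By the Cauchy–Schwarz inequality, the square of the entry is

$$\lesssim K^{-2}\sum_k(6/5)^{h_k-i}M^{-h_k}\zeta_k^2 .$$

Summing over all coordinates and using (9), we obtain

$$\|E\zeta\|^2\lesssim K^{-2}\sum_k\zeta_k^2\sum_{i\le h_k+1}(24/25)^{h_k-i}\lesssim K^{-2}\|\zeta\|^2 .$$

Thus $\|H\|\lesssim1/K$, and $Q=(I-H)(I+H)^{-1}$ has the stated properties. □

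**Lemma 9.** *For every $l$, the proximity of $w=V_s^2W(l)$ exceeds $\tau$ if $0\le s<N$, and is less than $\tau$ if $s=N$.*

*Proof.* We have $V_{N-1}-V_*\asymp\lambda_{N-1}\asymp(a/2)^D$. By (6), the passive coordinates alone therefore give $\delta^2>\tau^2$ for $s<N$.

Over the active coordinates, Lemma 6 and (9) give $\sum W_i\lesssim D^{2r+1}M^D$ and $\sum W_i^{-q}\lesssim_KD^q\beta^{-\gamma}$. Hölder's inequality then gives $\sum W_i^{-1}\lesssim_KD^2M^D/p_D$.

On the other hand, $n(a/2)^D\gtrsim M^Dp_D^{-r-1}$ by (7), and $p_D$ is exponentially small in $D$. So the active coordinates contribute $o(n(a/2)^D/D)$ to $\delta^2$. Now (6) gives $\delta<\tau$ for $s=N$. □

## 5. Effect of the line search on a degenerate linear program

In this section a single small product $x_jz_j$ travels around a ring of variables, moving one position per step. We first fix a small constant $\kappa$ and then a large constant $\Gamma$. A subscript $*$ on an order symbol allows dependence on both. Put

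$$\hat\alpha=n^{-r/q},\qquad L=\lceil\hat\alpha^{-1}\log n\rceil,\qquad R=\lfloor n/(5L)\rfloor .$$

The *ring variables* are $\hat x=(x_j)$, with $j$ taken modulo $L$. We write $|j|$ for the cyclic distance from $j$ to $0$. To each $j$ we attach $4R$ *auxiliary variables*. Equality constraints set $R$ of them equal to each of the four expressions

$$1+\Big(\pm\frac1{\sqrt{2R}}-\frac1{2R}\Big)(x_j-1),\qquad 1\pm\sqrt{\frac\kappa{2R}}\,(x_j-x_{j+1}). \tag{10}$$

The remaining variables occur in no equality constraint, and the objective is their sum.

Write an auxiliary variable as $x_i=1+g_i^T(\hat x-e)$. Summing over these variables,

$$\sum_ig_i=-e,\qquad \sum_ig_ig_i^T=B+\frac I{2R},\qquad (B\hat x)_j=(1+2\kappa)x_j-\kappa(x_{j-1}+x_{j+1}).$$

Dual feasibility means that $\hat z+\sum_iz_ig_i=0$ and that $z=1$ on the remaining variables. So $x=z=e$ is strictly feasible. The central path is a straight line: $(x_i,z_i)=(1,\mu)$ on the ring and auxiliary variables, and $(x_i,z_i)=(\mu,1)$ on the rest.

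We accompany a run by a scalar $\bar w$. An update multiplies it by $\rho^2$, and a step of size $\alpha$ replaces it by $\bar w+\alpha(\bar w^{-r}-\bar w)$. Put $W=w/\bar w$ and $Z=z/(\mu\bar w)$. Then $W=xZ$, and updates do not change $W$.

We say that the iterate has a *front at position* $0$ if the following conditions hold. Fronts at other positions are defined by shifting the ring indices.

**(F1)** $\Gamma^{-1}\le n^{1/q}W_0\le\Gamma$.

**(F2)** $W_{-1}\ge3\kappa^{-2}$, $|W_1-1|\le\kappa$, $|W_2-1|\le\kappa$, and $\frac12\le W_j\le5\kappa^{-2}$ for all ring indices $j\ne0$.

**(F3)** $|W_i-1|\le R^{-1/2}/\log n$ for all variables outside the ring.

Let $s_i=\alpha\Delta x_i/x_i$ on the ring and auxiliary variables, and $s_i=0$ on the rest. By (1),

$$w_i(\alpha)=(1+s_i)\big((1-s_i)w_i+\alpha(w_i^{-r}-w_i)\big). \tag{11}$$

The step is strictly feasible as long as both factors are positive for all $i$.

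**Lemma 10.** *Suppose that there is a front at $0$ and that $\bar w-1\asymp1$. Then the exact step has size $\alpha\asymp_*\hat\alpha$. After it, (F1) holds at position $1$, and $\kappa^2W_0=4+O(\kappa)$. Moreover,*

$$|s_j|\le O(\kappa2^{-|j|})+O_*(\hat\alpha),\qquad |s_i|\le O_*\big(R^{-1/2}(2^{-|j|}+\hat\alpha)\big). \tag{12}$$

*The first bound holds for ring indices $j\ne0,1$. The second holds for auxiliary variables $i$ attached to any $j$.*

*Proof.* We first locate the iterate. Dual feasibility gives

$$\hat Z=-\sum_iW_ig_i+\sum_i\frac{W_i}{x_i}\,g_ig_i^T(\hat x-e). \tag{13}$$

By (F3), every entry of the first term is $1+o(1)$.

Let $x_j$ be the largest ring variable, and suppose that $x_j\ge1$. In row $j$ of (13), all terms of the second sum are nonnegative. Those from the first expression in (10) with the minus sign have $x_i\le1$, and they add up to at least $(\frac12-o(1))(x_j-1)$. Hence $Z_j\ge x_j/3$, and so $x_j\le4/\kappa$.

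It follows that all auxiliary variables are $1+o(1)$ and that $\hat Z=B\hat x+o(1)$ entrywise. In particular, $Z_j=x_j+O(1)$. Together with $x_jZ_j=W_j$, this gives

$$x_j\gtrsim1\ \ (j\ne0),\qquad x_{-1}\gtrsim1/\kappa,\qquad x_0,x_1,x_2=O(1).$$

Then $Z_1=x_1+O(\kappa)$, so $x_1$ and $Z_1$ are both $1+O(\kappa)$. Since $Z_0>0$, we also get $x_0\gtrsim\kappa x_{-1}\gtrsim1$, and hence $Z_0=o(1)$.

Next we compute the direction. Eliminating $\Delta z$ from (1) and using dual feasibility yields

$$\Big(\operatorname{diag}\frac{\hat Z}{\hat x}+\sum_i\frac{Z_i}{x_i}g_ig_i^T\Big)\Delta\hat x=\bar w^{-r-1}\Big(\frac{\hat W^{-r}-\hat W}{\hat x}+\sum_i\frac{W_i^{-r}-W_i}{x_i}\,g_i\Big).$$

Entry $0$ of the right side is $G+O_*(1)$, where $G=\bar w^{-r-1}W_0^{-r}/x_0$. The other entries are $O_*(1)$.

The matrix is cyclic tridiagonal, with off-diagonal entries $-\kappa+o(1)$. Its diagonal entries are at least $1$. They equal $1+O(\kappa)$ at position $0$ and $2+O(\kappa)$ at position $1$. Its Neumann series gives

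$$\Delta x_0=G(1+O(\kappa)),\qquad \Delta x_1=\tfrac12\kappa G(1+O(\kappa)),\qquad |\Delta x_j|\le2G(3\kappa)^{|j|}+O_*(1).$$

At position $1$, the second factor in (11) therefore vanishes at

$$\bar\alpha=\frac{2+O(\kappa)}{\kappa G}\asymp\frac{W_0^r}{\kappa}.$$

For $\alpha\le\bar\alpha$ the bounds (12) follow, where for $j=-1$ we use $x_{-1}\gtrsim1/\kappa$. At position $0$ the two factors are $1+\alpha G(1+O(\kappa))/x_0$ and $\alpha G\bar wx_0+o(1)$. They are affine in $\alpha$ and positive at both $0$ and $\bar\alpha$. Thus $\bar\alpha$ is the maximal feasible step.

Finally, consider $f'=\sum_i\psi'(w_i)w_i'$ on $[\bar\alpha/2,\bar\alpha)$. By (11) and (12), the ring positions other than $1$ contribute $O_*(L+1/\hat\alpha)=o(n)$. The variables outside the ring contribute

$$n\,\psi'(\bar w)(\bar w^{-r}-\bar w)+o(n)=-\Theta(n).$$

At position $1$ we have $-w_1'\asymp1/\bar\alpha=o(n)$. Hence $f'(\bar\alpha/2)<0$, and at the zero of $f'$ we have $w_1^{-r-1}\asymp n\bar\alpha\to\infty$. Since $q=2r+1$, the new value $W_1^+$ satisfies

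$$n^{1/q}W_1^+\asymp\kappa^{\frac1{r+1}}\big(n^{1/q}W_0\big)^{-\frac r{r+1}} .$$

As $r/(r+1)<1$, this gives (F1) at position $1$ if $\Gamma$ is large. Also $\alpha=(1-o(1))\bar\alpha$, and multiplying the two factors at position $0$ gives $\kappa^2W_0^+=4+O(\kappa)$. □

Fix a constant initial value of $\bar w$ strictly between $\max\{1,\bar V^2/\rho^2\}$ and $\bar V^2$. Let $\mathcal U$ be the set of strictly feasible points that, for $\mu=1$, satisfy

$$\Gamma^{-1}<n^{1/q}W_0<\Gamma,\qquad |\kappa^2W_{-1}-4|<\kappa,\qquad |\log W_i|<1/R\ \text{ for all other } i .$$

This set is relatively open in the primal-dual feasible set. It is nonempty, because for a strictly feasible LP every positive vector equals $xz$ for some strictly feasible pair [11, Part III].

**Lemma 11.** *Every point of $\mathcal U$ has $\delta<\tau$. In the run from such a point, there is a front at position $k$ after $k$ steps, and every outer iteration has $\Theta_*(1/\hat\alpha)$ steps.*

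*Proof.* We use induction along the run. While there is a front and $\bar w\asymp1$, we have $\delta^2=n(\bar w+1/\bar w-2)+o(n)$. So the starting point has $\delta<\tau$. Steps occur only when $\bar w\ge\bar V^2-o(1)$, and updates only when $\bar w\le\bar V^2+o(1)$.

Hence $\bar w-1\asymp1$ throughout, and Lemma 10 applies. Each step lowers $\bar w$ by $\Theta_*(\hat\alpha)$. Each outer iteration starts with $\bar w-\bar V^2\asymp1$, which gives the step count.

It remains to maintain (F2) and (F3). For every variable other than the old and new fronts, (11) gives

$$\log W_i^+=(1-\alpha\chi_i)\log W_i+O(s_i^2+\alpha|s_i|),\qquad \chi_i\asymp_*1. \tag{14}$$

Indeed, for $s_i=0$ it gives $W_i^+=P_\lambda(W_i)$ with $\lambda\asymp\alpha$, and the terms containing $s_i$ produce the stated relative error. Over $L-3$ steps, the factors $1-\alpha\chi_i$ have product $o(1)$.

A ring variable leaves the front with $\kappa^2W=4+O(\kappa)$. By (12), the errors in (14) add up to $O(\kappa^2)+o(1)$ before the front returns. So $W$ stays in $[\frac12,5\kappa^{-2}]$, and $|\log W|=O(\kappa^2)$ when the variable is one or two positions ahead of the front. The same bounds hold for variables that start near $W=1$. This gives (F2) for small $\kappa$.

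For a variable outside the ring, the errors over any $L$ consecutive steps add up to $O_*(R^{-1}+R^{-1/2}\hat\alpha\log n)$. By the contraction in (14), $|\log W_i|$ is of this order at all times. This gives (F3). □

## 6. Complexity analysis

The three theorems concern the algorithm of Section 2. In each, $q\ge3$, $\theta\in(0,1)$ and $t>0$ are fixed, $\tau=t\sqrt n\ge1$, and the line search on $\Psi$ is exact.

**Theorem 1.** *Every run has $\mathcal C=O(n^{\frac{q+1}{2q}})$. If the primal-dual optimal solution is unique and strictly complementary, then*

$$\mathcal C\le\frac{q+1}2\cdot\frac\theta{1-\theta}\Big(1+\frac2{t^2}\Big).$$

*Proof.* By Lemma 1, the steps of the first $l$ outer iterations decrease $\Psi$ in total by at most its initial value plus $l(\rho^2-1)(2+t^2)n$. Lemma 2 gives the first claim. In the second case, Lemma 3 and $\Psi\ge\delta^2\ge t^2n$ show that each step decreases $\Psi$ by at least $t^2n/(r+1)-o(1)$ as $\mu\to0$. □

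**Theorem 2.** *Let $0<\eta<1$. For every sufficiently large $n$, there are a real symmetric $n\times n$ matrix $Q$, with $\|Q-I\|\le\eta$ and $Qe=e$, and a strictly feasible starting point with $\delta<\tau$, such that on the problem*

$$\min\{\tfrac12x^TQx:\ x\ge0\}$$

*every outer iteration has exactly $N$ steps, where $N\asymp_\eta n^{\frac{q+1}{2q}}$. Hence, for every $\varepsilon\in(0,1]$, the algorithm takes*

$$\Theta_\eta\Big(n^{\frac{q+1}{2q}}\log\frac n\varepsilon\Big)$$

*steps on this one problem from this one point.*

*Proof.* Choose $K$ so that Lemma 8 gives $\|Q-I\|\le\eta$. Then choose $\epsilon_0$ as in Lemma 7. For $l\ge0$ and $0\le s\le N$, put $k=lN+s$, $\mu=(1-\theta)^{l+1}$ and

$$x^k=\sqrt\mu\,V_s\big(U(k)+S(k)\big),\qquad z^k=\sqrt\mu\,V_s\big(U(k)-S(k)\big).$$

The two definitions at a positive multiple of $N$ agree, because $V_0=\rho V_N$.

These vectors are positive since $U>0$ and $W>0$, and they are feasible by Lemma 8. By Lemmas 4 and 7, each point is obtained from the preceding one by an exact line search along (1). By Lemma 9, the point $(x^0,z^0)$ has $\delta<\tau$ for $\mu=1$, and each inner loop stops after exactly $N$ steps.

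Finally, $N\asymp2^D\asymp(\epsilon_0n)^{1/\gamma}$, and there are $\Theta(\log\frac n\varepsilon)$ outer iterations. □

**Theorem 3.** *For every sufficiently large $n$, there are an LP with $n$ variables and a nonempty relatively open set of strictly feasible starting points with $\delta<\tau$, from each of which every outer iteration has $\Theta(n^{\frac{q-1}{2q}})$ steps.*

*Proof.* This is Lemma 11, since $\kappa$ and $\Gamma$ depend only on $q$, $\theta$ and $t$. □

The problem in Theorem 2 has the unique optimal solution $x=z=0$, and its central path is the ray $x=z=\sqrt\mu\,e$. Of the two hypotheses in Theorem 1, it violates only strict complementarity. The LP in Theorem 3 violates only uniqueness. If either problem is started exactly on its central path, the iterates stay there, and each update costs at most one step.

## 7. Conclusion

For the large-update method with exact line search and a threshold of order $\sqrt n$, the exponent $\frac{q+1}{2q}$ in the bound of [3] cannot be lowered. This remains true if one allows an arbitrary additive term that depends on the problem and the starting point, and even if $Q$ is nearly the identity. Uniqueness and strict complementarity together reduce the asymptotic exponent to zero. For LP in general it lies between $\frac{q-1}{2q}$ and $\frac{q+1}{2q}$, and we have not determined its exact value.

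The starting point in Theorem 2 is specially chosen, and we do not claim that its run is stable under perturbation. It also remains open whether a permanent polynomial slowdown can occur when $\tau=O(1)$, or on some other problem started exactly on the central path.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.
2. A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.
3. Z. Liu, W. Sun, and R. J. B. de Sampaio. Polynomial complexity of primal-dual interior-point methods for convex quadratic programming. *Journal of Applied Mathematics & Informatics*, 27(3–4):567–579, 2009.
4. W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Mathematical Programming*, 99:49–61, 2004.
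5. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.
6. R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, 115:105–149, 2008.
7. R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3:131–155, 1994.
8. M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Preprint, Optimization Online, 2014.
9. J. Peng, C. Roos, and T. Terlaky. A new and efficient large-update interior-point method for linear optimization. *Journal of Computational Technologies*, 6(4):61–80, 2001.
10. J. Peng, C. Roos, and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93(1):129–171, 2002.
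11. C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. John Wiley & Sons, Chichester, 1997.
12. M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.
13. Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang. A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. *Mathematical Programming*, 59:151–162, 1993.
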